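# THE LEAST TRIMMED SQUARES

Claude

*Autonomous unpublished manuscript*

## An elementary proof of √n-consistency

A short proof is given that the least trimmed squares estimator, taken over a compact set containing the true coefficients, is $\sqrt n$-consistent. The errors are i.i.d. with a symmetric density, strictly decreasing on the positive half-line. The design is nonrandom, with bounded average fourth powers and a nonsingular limiting second-moment matrix. The proof replaces trimming by truncation at a fixed level and then integrates Chebyshev's inequality over the parameter space.

*Keywords:* least trimmed squares, robust regression, $\sqrt n$-consistency, semiconcavity

*AMS Subject Classification:* 62J05, 62F35, 62F12

## INTRODUCTION AND NOTATIONS

This note gives a new proof of Theorem 1 of Víšek [15], the $\sqrt n$-consistency of Rousseeuw's least trimmed squares [11]. Víšek linearizes the normal equations, relying on [14] for consistency and for uniform control of the $h$th smallest squared residual. Čížek [2, 3] treats nonlinear models under mixing conditions. The most concise earlier treatment we know is that of Zuo [17], for i.i.d. random regressors. It uses a generalized Glivenko–Cantelli theorem and a theorem of Pollard [8] requiring stochastic equicontinuity. The papers [2, 3, 16, 17] also study asymptotic normality, which is not considered here.

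The proof below needs no preliminary consistency, no normal equations, no uniform law of large numbers and no chaining. Its only probabilistic tools are the inequalities of Chebyshev and Markov. No result from the cited papers is assumed.

The observations follow the linear model
$$Y_i=x_i^{T}\beta^0+e_i,\qquad i=1,\dots,n,$$
with $x_i,\beta^0\in\mathbb R^p$. The residuals are $r_i(\beta)=Y_i-x_i^T\beta$, and their ordered squares are $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$. We write $e^2_{(i)}=r^2_{(i)}(\beta^0)$, $z_+=\max\{z,0\}$ and $Q_n=\frac1n\sum_{i=1}^n x_ix_i^T$. The norm is Euclidean. For a fixed $\alpha\in(0,1)$ let $h=\lfloor(1-\alpha)n\rfloor$.

**Definition 1.** Let $\mathcal K\subset\mathbb R^p$ be compact. A least trimmed squares estimator $\hat\beta_n$ is any measurable minimizer over $\mathcal K$ of
$$S_n(\beta)=\sum_{i=1}^h r^2_{(i)}(\beta).$$

**Assumptions $\mathcal D$**

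*The vectors $x_i$ are nonrandom, $\sum_{i=1}^n\|x_i\|^4=O(n)$, and $Q_n$ converges to a nonsingular matrix. The errors $e_i$ are i.i.d. with an even density $f$ that is strictly decreasing on $(0,\infty)$.*

**Remark 1.** Each of the Assumptions $\mathcal A$ and $\mathcal B$ of [15] implies $\mathcal D$, so Theorem 1 below contains Theorem 1 of [15]. We do not need Assumptions $\mathcal C$ of that paper, smoothness of $f$, moments of $e_1$, the restriction $\alpha<\frac12$, or that $\beta^0$ be interior to $\mathcal K$.

Under $\mathcal D$ the density is positive, so there is a unique $u>0$ with $P(|e_1|\le u)=1-\alpha$. There are also positive constants $\lambda,\Lambda,\kappa$ such that, for all large $n$, we have $h\ge1$ and
$$\lambda\|v\|^2\le v^TQ_nv\le\Lambda\|v\|^2\quad(v\in\mathbb R^p),\qquad \sum_{i=1}^n\|x_i\|^4\le\kappa n. \tag{1}$$
Only such $n$ are considered. In terms of the rescaled parameter $\theta=\sqrt n(\beta-\beta^0)$, put
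$$\rho(z)=\min\{z^2,u^2\},\qquad D_n(\theta)=\sum_{i=1}^n\Big[\rho\big(e_i-n^{-1/2}x_i^T\theta\big)-\rho(e_i)\Big].$$

## √n-CONSISTENCY OF THE ESTIMATOR

Unlike $S_n$, the function $D_n$ is a sum of independent terms. Lemma 1 bounds it from above at the estimator. Lemmas 2 and 3 show that, with high probability, it is large away from the origin.

**Lemma 1.** Under Assumptions $\mathcal D$ there are random variables $\Gamma_n=O_p(1)$ such that, for every $\beta\in\mathbb R^p$,
$$S_n(\beta)\le S_n(\beta^0)\quad\Longrightarrow\quad D_n\big(\sqrt n(\beta-\beta^0)\big)\le\Gamma_n .$$

*Proof.* Apply the identity $z^2=\rho(z)+(z^2-u^2)_+$ to the $h$ retained residuals and the identity $0=\rho(z)-u^2+(u^2-z^2)_+$ to the others. Summing gives
$$S_n(\beta)=\sum_{i=1}^n\rho\big(r_i(\beta)\big)-(n-h)u^2+\Gamma_n(\beta), \tag{2}$$
where
$$\Gamma_n(\beta)=\sum_{i\le h}\big(r^2_{(i)}(\beta)-u^2\big)_++\sum_{i>h}\big(u^2-r^2_{(i)}(\beta)\big)_+\ge0 .$$
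Hence the implication holds with $\Gamma_n=\Gamma_n(\beta^0)$.

Let $N$ be the number of $i\le n$ with $e_i^2\le u^2$. A term of $\Gamma_n(\beta^0)$ can be nonzero only if $N<i\le h$ or $h<i\le N$. In both cases $e^2_{(i)}$ lies between $u^2$ and $e^2_{(h)}$. Therefore
$$\Gamma_n\le|N-h|\cdot\big|e^2_{(h)}-u^2\big|=O_p(n^{1/2})\,O_p(n^{-1/2})=O_p(1),$$
by the usual rates for a binomial count and a sample quantile (Assertion A.1). □

**Remark 2.** The lower bound for $S_n$ in (2) is a form of the variational formula for sums of order statistics, see [6, 10]. The quantity $\Gamma_n$ is an integrated remainder of the kind studied by Vervaat [13]. The loss $\rho$ defines the Huber-type skipped mean, whose connection with least trimmed squares is classical [12]. Trimming is also compared with truncation, for other estimators, in [7]. What helps here is the sign of $\Gamma_n(\beta)$: order statistics have to be examined only at the single point $\beta^0$.

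**Lemma 2.** Let Assumptions $\mathcal D$ hold and let $d>0$. There are $c,\sigma>0$, independent of $n$, such that for $\|\theta\|\le2d\sqrt n$
$$\mathsf E D_n(\theta)\ge2c\|\theta\|^2,\qquad \operatorname{var}D_n(\theta)\le\sigma^2\|\theta\|^2. \tag{3}$$
Moreover, for all $\theta,v\in\mathbb R^p$,
$$D_n(\theta+v)+D_n(\theta-v)\le2D_n(\theta)+2\Lambda\|v\|^2. \tag{4}$$

*Proof.* The function $z^2-\rho(z)=(z^2-u^2)_+$ is convex, so $\rho(z+t)+\rho(z-t)\le2\rho(z)+2t^2$. Summing and using (1) gives (4).

Put $t_i=n^{-1/2}x_i^T\theta$. Since $\rho$ is $2u$-Lipschitz, independence gives
$$\operatorname{var}D_n(\theta)\le4u^2\sum_i t_i^2\le4u^2\Lambda\|\theta\|^2 .$$

The mean is $\sum_i g(t_i)$, where $g(t)=\mathsf E[\rho(e_1-t)-\rho(e_1)]$ is even and $g(0)=0$. By dominated convergence and the symmetry of $f$,
$$g'(t)=-2\int_{-u}^{u}zf(z+t)\,dz=2\int_0^u z\big[f(z-t)-f(z+t)\big]\,dz .$$
For $t>0$ the last integrand is nonnegative, because $|z-t|\le z+t$. Thus $g$ is nondecreasing on $[0,\infty)$. For $0<t\le b:=u/6$, keeping only $z\ge u/2$ gives
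$$g'(t)\ge u\left[\int_{u/2-t}^{u/2+t}f(z)\,dz-\int_{u-t}^{u+t}f(z)\,dz\right]\ge2at,$$
where $a=u\,[f(2u/3)-f(5u/6)]>0$. Consequently, for every $t\in\mathbb R$ and $s\in(0,1]$,
$$g(t)\ge a\min\{t^2,b^2\}\ge a\big(st^2-s^2t^4/b^2\big).$$
The second inequality holds because $y-y^2/b^2\le\min\{y,b^2\}$ for $y=st^2$.

For $\|\theta\|\le 2d\sqrt n$, (1) gives $\sum t_i^2\ge\lambda\|\theta\|^2$ and $\sum t_i^4\le\kappa\|\theta\|^4/n\le4\kappa d^2\|\theta\|^2$. Hence
$$\mathsf ED_n(\theta)\ge as\big(\lambda-4s\kappa d^2/b^2\big)\|\theta\|^2 .$$
Fix $s$ so small that the coefficient is positive, and call this coefficient $2c$. □

The next lemma passes from one $\theta$ to all $\theta$ at once. By (4), a single low value of $D_n$ forces low values on half of a ball. By (3), the set of low values has small expected size.

**Lemma 3.** In the setting of Lemma 2 there is a constant $C$, independent of $n$, such that for every $M>0$
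$$P\Big(D_n(\theta)\le\tfrac c8\|\theta\|^2\ \text{ for some }\theta\text{ with }M\le\|\theta\|\le d\sqrt n\Big)\le\frac C{M^2}. \tag{5}$$

*Proof.* Define a random set and its weighted volume by
$$B=\Big\{\theta:\ \tfrac M2\le\|\theta\|\le2d\sqrt n,\ \ D_n(\theta)\le c\|\theta\|^2\Big\},\qquad V=\int_B\frac{d\theta}{\|\theta\|^p}.$$
Since $D_n$ is continuous in $\theta$, both $V$ and the event in (5) are measurable. By (3) and Chebyshev's inequality, $P(\theta\in B)\le\sigma^2/(c^2\|\theta\|^2)$ for each $\theta\ne0$. Let $\omega_p$ be the volume of the unit ball. Fubini's theorem gives
$$\mathsf EV\le\frac{\sigma^2}{c^2}\int_{\|\theta\|\ge M/2}\frac{d\theta}{\|\theta\|^{p+2}}=\frac{2p\,\omega_p\sigma^2}{c^2M^2}. \tag{6}$$

Now suppose that the event in (5) occurs at a point $\theta$. Put $r=\|\theta\|$ and $\eta=\min\{1/2,\sqrt{c/(8\Lambda)}\}$. If $\|v\|\le\eta r$, then both points $\theta\pm v$ have norm in $[r/2,2r]$, and by (4)
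$$\min\{D_n(\theta+v),D_n(\theta-v)\}\le\tfrac c8r^2+\Lambda\eta^2r^2\le c\,(r/2)^2 .$$
So at least one of the two points lies in $B$. In other words, $B$ and its reflection through $\theta$ together cover the ball with centre $\theta$ and radius $\eta r$. Thus $B$ occupies at least half of that ball, and
$$V\ge\tfrac12\,\omega_p(\eta r)^p(2r)^{-p}=\tfrac12\,\omega_p(\eta/2)^p .$$
This lower bound does not depend on $\theta$. Markov's inequality and (6) now give (5) with $C=4p(\sigma/c)^2(2/\eta)^p$. □

**Remark 3.** The monotonicity of $g$ in Lemma 2 is a one-dimensional case of Anderson's inequality [1]. We know of no earlier statement of Lemma 3, but its ingredients have precedents. The weight $\|\theta\|^{-p}$ gives all dyadic shells the same mass, so it is a continuous version of the customary decomposition into shells, see e.g. [5]. Control of a supremum by an integral is the idea of [4], and Pollard [9] uses convexity to pass from pointwise to uniform statements. Here the semiconcavity (4) takes the place of convexity.

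**Theorem 1.** Let $\alpha\in(0,1)$, let Assumptions $\mathcal D$ hold, and let $\mathcal K\subset\mathbb R^p$ be a compact set containing $\beta^0$. Then every least trimmed squares estimator over $\mathcal K$ satisfies
$$\sqrt n\,\big(\hat\beta_n-\beta^0\big)=O_p(1)\qquad\text{as }n\to\infty .$$

*Proof.* Choose $d>0$ such that $\|\beta-\beta^0\|\le d$ on $\mathcal K$, and put $\hat\theta_n=\sqrt n(\hat\beta_n-\beta^0)$. Then $\|\hat\theta_n\|\le d\sqrt n$. Since $S_n(\hat\beta_n)\le S_n(\beta^0)$, Lemma 1 gives $D_n(\hat\theta_n)\le\Gamma_n$. If $\|\hat\theta_n\|\ge M$ and $\Gamma_n\le cM^2/8$, the event in (5) therefore occurs at $\hat\theta_n$. Hence
$$P\big(\|\hat\theta_n\|\ge M\big)\le P\big(\Gamma_n>cM^2/8\big)+\frac{C}{M^2}.$$
Since $\Gamma_n=O_p(1)$, the right-hand side tends to zero as $M\to\infty$, uniformly in $n$. □

## APPENDIX

For completeness we prove the two textbook rates used in Lemma 1.

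**Assertion A.1.** Let Assumptions $\mathcal D$ hold and put $N(z)=\#\{i\le n:e_i^2\le z\}$. Then
$$N(u^2)-h=O_p(n^{1/2})\qquad\text{and}\qquad e^2_{(h)}-u^2=O_p(n^{-1/2}).$$

*Proof.* Each $N(z)$ is binomial with variance at most $n$, and $|\mathsf EN(u^2)-h|<1$. Chebyshev's inequality gives the first claim.

On $(0,4u^2)$ the density $f(\sqrt z)/\sqrt z$ of $e_1^2$ is at least $\gamma=f(2u)/(2u)>0$. Fix $L>0$ and put $z_\pm=u^2\pm Ln^{-1/2}$. For large $n$, both $\mathsf EN(z_+)-h$ and $h-\mathsf EN(z_-)$ are at least $\gamma L\sqrt n-1>0$. If $e^2_{(h)}\notin[z_-,z_+]$, then $N(z_+)<h$ or $N(z_-)\ge h$. By Chebyshev's inequality,
$$\limsup_{n\to\infty}P\big(|e^2_{(h)}-u^2|>Ln^{-1/2}\big)\le\lim_{n\to\infty}\frac{2n}{(\gamma L\sqrt n-1)^2}=\frac2{\gamma^2L^2}.$$
Letting $L\to\infty$ gives the second claim. □
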